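# Multitapers Are Near-Minimax for the Band Norm but Not for the Band Energy: A Sharp Sixth-Root Law under Quadratic Signal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated periodograms and Slepian multitaper estimators measure band energy by adding squared taper outputs with nonnegative weights. We determine how far the best estimator of this form can be from the best of all estimators. The band and the finite sampling set are arbitrary, the noise is complex white Gaussian of known level, and the signal obeys $J$ quadratic constraints, such as concentration and Sobolev bounds in time and frequency. The results hold at every confidence level of at least 95%, up to factors at most logarithmic in $J$. For the band $L^2$-norm, a multitaper estimator is always minimax. For the band energy, multitapers are minimax among convex functions of the data, but not among all estimators. Their loss is at most of order $K^{1/6}$ when $K$ waveforms capture the in-band energy to within the minimax error. Their error relative to the largest band energy in the class is also at most of the order of the square root of the optimal relative error. Both bounds are attained by uniformly sampled pulse trains and a single interval band with Shannon number $K$. In that example, an optimal quadratic estimator needs order $K$ negative weights.

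**Keywords:** band energy estimation; multitaper methods; minimax risk; quadratic functionals; convex estimators; non-asymptotic error bounds

## 1. Introduction

The standard methods for measuring energy in a frequency band share one form. The samples are correlated with several tapers, and the squared outputs are added with nonnegative weights. This describes the integrated periodogram with any window, Welch's method [2], Thomson's method with fixed weights [3], and the output energy of any linear filter; see also [4]. We call every estimator of this form a *multitaper*.

**Direct band-energy estimation.** Shih and Ding [1] proposed a multitaper built from sampled prolate spheroidal wave functions (PSWFs). They estimate the band $L^2$-norm and square the result. They prove deterministic upper bounds and leave guarantees under random noise as future work. Their construction raises the question of whether either step, estimating the norm by tapers or squaring it, gives up accuracy.

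**Addressed research problems.** We consider three questions.

1. Can the tapers be chosen so that no estimator does substantially better for the band norm?
2. Is the same true for the band energy? If not, how large can the loss be?
3. Which property must an estimator give up to avoid the loss?

**The proposed approach.** We compare pairs of Gaussian signal models whose data covariances are ordered. If the model with the smaller covariance has the larger band energy, every convex estimator must err. Convex duality shows that this is the only obstruction for multitapers. A matrix construction then converts any quadratic estimator with signed weights into a multitaper at a controlled cost.

**Position relative to existing work and novelty.** The classical theory of quadratic functionals [5, 6], norm estimation [7] and detection in inverse problems [8] treats direct observations, or models in which the measurements, constraints and target are diagonal in one basis. There the standard rate-optimal quadratic statistics have nonnegative weights. Time limitation, band limitation and sampling have no common diagonal basis, and we show that nonnegativity can then have a polynomial cost. This differs from the familiar bias of nonnegative spectral windows [9], since our lower bound concerns a fixed band energy and allows all tapers.

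For general measurements, Juditsky and Nemirovski [10] construct quadratic estimators by convex programming and compare them with numerical lower bounds. We borrow their quadratic lifting, the duality between estimators and lower bounds [11, 12], and the shrunken Gaussian priors of [13]. The estimator that beats all multitapers in our example is a first-order correction in the spirit of [14]. We know of no earlier determination of the worst-case cost of nonnegative weights.

**Contributions.** Under Gaussian noise and $J$ quadratic constraints, and up to factors at most logarithmic in $J$, we prove the following.

- The cost of nonnegative weights for band energy obeys a sixth-root law and a square-root law. Both are attained for one interval band and uniform samples.
- For the band norm there is no cost. The minimax error matches the detection threshold and is given by an explicit convex program.
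- For the band energy, no convex estimator improves on the best multitaper.

**Organization.** Section 2 gives the model and tools, and Section 3 defines the estimators. Section 4 states the results and proves the upper bounds. Section 5 proves their sharpness. The appendix contains the auxiliary proofs.

## 2. Preliminaries

### 2.1. Problem Setup and Basic Operators

Let $X$ be a complex vector space of continuous finite-energy signals. For a measurable band $\mathcal B$, let $P=\mathcal F^{-1}\mathbf 1_{\mathcal B}\mathcal F$. The band norm and band energy are
$$A(x)=\|Px\|,\qquad E(x)=\|Px\|^2 .$$
For arbitrary times $t_1,\dots,t_m$, put $Sx=(x(t_j))_{j\in[m]}$. We observe
$$y=Sx+\sigma\xi,\qquad \xi\sim\mathcal{CN}(0,I_m),$$
where $\sigma>0$ is known and $\mathcal{CN}$ denotes the circular complex Gaussian law. The general results use only that $S$ is linear and that $P$ is a linear map into a Hilbert space $\mathcal H$.

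**Definition 2.1 (Risk).** Fix $0<\delta\le1/20$ and put $\tau=\log(2/\delta)$. The risk of a Borel estimator $f$ of $E$ over a class $\mathcal X$ is
$$\inf\Big\{R:\ \sup_{x\in\mathcal X}\mathbb P_x\big(|f(y)-E(x)|>R\big)\le\delta\Big\}.$$
The risk for $A$ is defined in the same way.

We write $\|M\|_p$ for the Schatten norms, so $\|M\|_2$ is the Frobenius norm and $\|M\|_\infty$ is the operator norm. The positive and negative parts of a Hermitian matrix are $H_+$ and $H_-$.

The Kullback–Leibler (KL) divergence of $\mathcal{CN}(u,C)$ from $\mathcal{CN}(0,I)$ is $\|u\|^2+d(C)$, where
$$d(C)=\operatorname{tr}(C-I)-\log\det C .$$
The function $d$ is convex and $d(I)=0$. If $Z\succeq0$ has eigenvalues $z_i$, then
$$d(I+Z)\le\sum_i\min\{z_i,z_i^2/2\}.\tag{1}$$

### 2.2. Time- and Frequency-Domain Signal Assumptions

**Assumption 1 (Quadratic constraints).** There are nonnegative Hermitian forms $G_1,\dots,G_J$ on $X$ such that
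$$\mathcal X=\{x\in X:\ G_j(x)\le1\text{ for all }j\in[J]\}.$$

**Assumption 2 (Boundedness).** Both $E_{\max}=\sup_{\mathcal X}E$ and $\sup_{\mathcal X}\|Sx\|$ are finite.

For a time interval $\mathcal I_T$ and a frequency interval $\mathcal I_W$, typical forms are multiples of
$$\|x\|_{L^2}^2,\quad \|x\|^2_{L^2(\mathbb R\setminus\mathcal I_T)},\quad \|x''\|^2_{L^2(\mathbb R\setminus\mathcal I_T)},\quad \|\hat x^{(s)}\|^2_{L^2(\mathcal I_W)},\quad \big\||\omega|^r\hat x\big\|^2_{L^2(\mathbb R\setminus\mathcal I_W)} .$$
These are $L^2$ counterparts of the assumptions in [1]. The $L^1$ and $L^\infty$ versions used there are not covered. A bounded deterministic perturbation of the samples can be treated as one more signal component, with one more constraint.

Throughout,
$$\Lambda=100+2\log J .$$
A finite family $(x_i)$ in $X$ is *admissible* if $\sum_iG_j(x_i)\le1$ for every $j$. In particular, each $x\in\mathcal X$ is an admissible family.

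### 2.3. Convex and Gaussian Ingredients

The following facts are standard. Proofs are given in Appendix A.1.

**Lemma 2.1 (Convex tools).**

(a) Let $F$ be a Hermitian form and $b\ge0$. If $\sum_iF(x_i)\le b$ for every admissible family, then $F\le bG$ for some convex combination $G$ of the $G_j$.

(b) (Douglas [15]) If linear maps into Hilbert spaces satisfy $\|Tx\|^2\le\|T_1x\|^2+\|T_2x\|^2$ for all $x$, then $T=V_1T_1+V_2T_2$ with contractions $V_1,V_2$.

(c) Let $\mathcal D$ be a convex set of pairs $(Z,a)$, with $Z$ Hermitian and $a$ real and bounded above. Suppose that $0$ is interior to the set of first coordinates, and put $\mu=\sup\{a:(0,a)\in\mathcal D\}$. Then some Hermitian $H$ satisfies $a\le\mu+\operatorname{tr}HZ$ on $\mathcal D$.

**Lemma 2.2 (Gaussian tools).**

(a) A Hermitian form $Z$ in a centered circular Gaussian vector satisfies $\mathbb P(Z\ge\mathbb EZ)\ge1/e$.

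(b) If $(x_i)$ is admissible, $g\sim\mathcal{CN}(0,I)$ and $0<\theta\le1/\Lambda$, then $\mathbb P\big(\sqrt\theta\sum_ig_ix_i\notin\mathcal X\big)\le2e^{-50}$.

(c) If $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tau/100$, then an event of $\mathbb P_0$-probability at most $\delta$ has $\mathbb P_1$-probability at most $0.12$.

(d) (Cf. [16]) For fixed $x$ and Hermitian $H$, with probability at least $1-\delta$,
$$\big|y^*Hy-\sigma^2\operatorname{tr}H-(Sx)^*HSx\big|\le2\sigma\sqrt\tau\,\|HSx\|+\sigma^2\sqrt{2\tau}\,\|H\|_2+\sigma^2\tau\|H\|_\infty .$$

## 3. Multitaper Band-Norm and Band-Energy Estimators

**Definition 3.1.** A *quadratic estimator* has the form
$$y^*Hy+b=\sum_nw_n|v_n^*y|^2+b,$$
where $b\in\mathbb R$ and $H$ is Hermitian. The eigenvectors $v_n$ of $H$ are the tapers, and its eigenvalues $w_n$ are the weights. The estimator is a *multitaper* if $H\succeq0$. We write
$$\hat E_H=y^*Hy-\sigma^2\operatorname{tr}H .$$
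For a linear map $L:\mathbb C^m\to\mathcal H$, the *multitaper band-norm estimator* is
$$\hat A_L=\sqrt{\max\{\hat E_{L^*L},0\}} .$$

Taking suprema over admissible families, define
$$B(H)=\sup\Big|\sum_i\big[(Sx_i)^*HSx_i-E(x_i)\big]\Big|,\qquad V(H)=\sup\Big(\sum_i\|HSx_i\|^2\Big)^{1/2}.$$
Both are finite by Assumption 2. Our two design criteria are
$$\Phi(H)=B(H)+2\sigma\sqrt\tau\,V(H)+\sigma^2\sqrt{2\tau}\,\|H\|_2+\sigma^2\tau\|H\|_\infty,\tag{2}$$
$$\Gamma(L)^2=\sup_{x\in\mathcal X}\|Px-LSx\|^2+\sigma^2\big(\sqrt\tau\,\|L\|_4^2+\tau\|L\|_\infty^2\big).\tag{3}$$

**Proposition 3.1 (Error bounds).** The risk of $\hat E_H$ is at most $\Phi(H)$, and the risk of $\hat A_L$ is at most $3\Gamma(L)$. For every $L$, some multitaper estimates $E$ with risk at most $(1+3\sqrt2)\,\Gamma(L)\sqrt{E_{\max}}$.

*Proof.* See Appendix A.2.

### 3.1. Implementation and Computational Issues

Both criteria are convex. If $X$ is finite-dimensional and $E(x)=x^*Qx$, minimizing $\Phi$ is a semidefinite program. Indeed, by Lemma 2.1(a), $B(H)\le b$ and $V(H)\le v$ hold exactly when
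$$\pm(S^*HS-Q)\preceq\sum_ja_j^\pm G_j,\qquad \begin{pmatrix}\sum_ja_jG_j&S^*H\\HS&vI\end{pmatrix}\succeq0$$
for some nonnegative coefficients with $\sum_ja_j^\pm\le b$ and $\sum_ja_j\le v$. Adding $H\succeq0$ restricts the search to multitapers. The program is solved offline, and the online cost is $O(m\operatorname{rank}H)$.

## 4. Main Results: Non-Asymptotic Minimax Bounds

### 4.1. Minimax Benchmarks

For the band energy, let
$$R_{\rm all}\le R_{\rm cvx}\le R_{\rm mt}$$
be the infimal risks over all estimators, over convex functions of $y$, and over multitapers. For the band norm, let $r_{\rm all}\le r_{\rm mt}$ be the infimal risks over all estimators and over the estimators $\hat A_L$.

The *detection threshold* $r_{\rm det}$ is the infimum of those $r$ for which some test separates $x=0$ from $\{x\in\mathcal X:A(x)>r\}$ with both error probabilities at most $\delta$.

The *$K$-term truncation error* is
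$$\varepsilon_K=\inf_{\Pi}\sup_{x\in\mathcal X}\|(I-\Pi)Px\|^2,$$
where $\Pi$ ranges over orthogonal projections of rank at most $K$. For an interval band of half-width $\Omega$ and $K=\lfloor\Omega T/\pi\rfloor+1$, the Landau–Pollak theorem [17] gives $\varepsilon_K\le12\sup_{\mathcal X}\|Px\|^2_{L^2(\mathbb R\setminus\mathcal I_T)}$, where $\mathcal I_T$ has length $T$.

### 4.2. Main Theorem and Companion Results

**Theorem 4.1 (Main Theorem: The Cost of Nonnegative Weights).** Put $\rho_K=\max\{1,(K/\tau)^{1/6}\}$.

(i) Under Assumptions 1 and 2, for every integer $K\ge1$,
$$R_{\rm mt}\le337\,\Lambda\,\rho_K\,(R_{\rm all}+\varepsilon_K).\tag{4}$$
The term $\varepsilon_K$ may be omitted if $K\ge m$. Moreover,
$$R_{\rm mt}\le11\sqrt{\Lambda R_{\rm all}E_{\max}} .\tag{5}$$

(ii) Let $0<\beta\le1/4$, and let $K\ge100\tau\beta^{-6}$ be an integer. There is a problem with $J=2$, uniform Nyquist-rate samples, and one interval band with Shannon number $K$, for which
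$$1\le E_{\max}\le2,\qquad\varepsilon_K\le\beta^2,\qquad R_{\rm all}\le28\beta^2 .$$
In this problem, every estimator with convex sublevel sets has risk at least $\beta/1600$. So does every quadratic estimator with at most $K/40$ negative weights.

Taking $K=\lceil100\tau\beta^{-6}\rceil$ in (ii) shows that (4) and (5) are attained simultaneously, up to absolute constants. The lower bound applies to every multitaper, even after clipping or any other nondecreasing recalibration.

**Theorem 4.2 (Optimality for the Band Norm).** Under Assumptions 1 and 2,
$$\tfrac12r_{\rm det}\le r_{\rm all}\le r_{\rm mt}\le3\inf_L\Gamma(L)\le3\sqrt{2\Lambda}\;r_{\rm det}.$$
In particular, $r_{\rm mt}\le9\sqrt\Lambda\,r_{\rm all}$.

Thus estimating the band norm is about as hard as detecting that it is nonzero, for every band and sampling set.

**Theorem 4.3 (Optimality among Convex Estimators).** Under Assumptions 1 and 2,
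$$R_{\rm cvx}\le R_{\rm mt}\le\min_{H\succeq0}\Phi(H)\le7\Lambda R_{\rm cvx}.$$

Maxima of multitapers, soft-thresholded energies and squares of arbitrary seminorms are all convex. None of them can improve on the best multitaper by more than the factor $7\Lambda$.

**Corollary 4.4 (Noise Bound for the PSWF Estimator).** Consider the band-norm estimator of [1] with $K$ tapers, sampling step $\Delta$ and half-bandwidth $\Omega\le\pi/\Delta$. Subtract its noise bias as in Definition 3.1. With probability at least $1-\delta$, the result differs from the estimate on noiseless samples by at most
$$(1+\sqrt2)\,\sigma\sqrt\Delta\,\big(\sqrt{K\tau}+\tau\big)^{1/2}.$$

*Proof.* See Appendix A.2.

For comparison, the deterministic stability bound of [1] has order $\sigma\sqrt{\Delta mK}$ for white noise.

### 4.3. Proofs of the Upper Bounds

#### 4.3.1. From ordered covariances to risk bounds

**Definition 4.1 (Scenario).** A *scenario* $\mathsf s$ consists of an admissible family $(x_i)$, vectors $u_i\in\mathbb C^m$ and a matrix $C\succ0$, subject to
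$$\sum_i\|u_i\|^2+d(C)\le\tau .$$
Its energy and data covariance are
$$\mathcal E(\mathsf s)=\sum_iE(x_i),\qquad Y(\mathsf s)=\sum_i(Sx_i+\sigma u_i)(Sx_i+\sigma u_i)^*+\sigma^2C .$$

A scenario describes a Gaussian signal observed in noise that is slightly colored and slightly correlated with the signal.

**Lemma 4.5 (Three-point coupling).** Suppose $Y(\mathsf s)\preceq Y(\mathsf s')$, and put $\theta=1/\Lambda$. There are jointly circular Gaussian, centered random elements $x,x_+,x_-,y,\eta$ with the following properties.

1. The signal $x$ has the law of $\sqrt\theta\sum_ig_ix_i$, and each $x_\pm$ has the law of $\sqrt\theta\sum_ig_ix_i'$.
2. The vector $\eta$ lies in the range of $Y(\mathsf s')-Y(\mathsf s)$.
3. If $f$ estimates $E$ with risk less than $R$, then with probability greater than $1-1/e$,
$$|f(y)-E(x)|\le R,\qquad|f(y\pm\eta)-E(x_\pm)|\le R .\tag{6}$$

*Proof.* See Appendix A.3.

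Suppose that $f$ is convex, or that $Y(\mathsf s)=Y(\mathsf s')$ so that $\eta=0$. In either case $f(y)\le\frac12[f(y+\eta)+f(y-\eta)]$. On the event (6), this gives
$$Z:=E(x)-\tfrac12[E(x_+)+E(x_-)]\le2R .$$
By Lemma 2.2(a), that event meets $\{Z\ge\mathbb EZ\}$. Since $\mathbb EZ=\theta[\mathcal E(\mathsf s)-\mathcal E(\mathsf s')]$, we obtain
$$\begin{aligned}\mu&:=\sup\{\mathcal E(\mathsf s)-\mathcal E(\mathsf s'):Y(\mathsf s)=Y(\mathsf s')\}\le2\Lambda R_{\rm all},\\ \mu_+&:=\sup\{\mathcal E(\mathsf s)-\mathcal E(\mathsf s'):Y(\mathsf s)\preceq Y(\mathsf s')\}\le2\Lambda R_{\rm cvx}.\end{aligned}\tag{7}$$

**Lemma 4.6 (Duality).** Some Hermitian $H$ satisfies $\Phi(H)\le\frac72\mu$, and some $H\succeq0$ satisfies $\Phi(H)\le\frac72\mu_+$.

*Proof.* See Appendix A.4.

Lemma 4.6, (7) and Proposition 3.1 prove Theorem 4.3. They also give an auxiliary bound for signed weights:
$$\min_{H=H^*}\Phi(H)\le7\Lambda R_{\rm all}.\tag{8}$$

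#### 4.3.2. From detection to band-norm estimation

Thresholding an estimator at any level above its risk yields a test. Hence
$$r_{\rm det}\le2r_{\rm all},\qquad r_{\rm det}^2\le2R_{\rm all}.\tag{9}$$

Put $n(H)=\sqrt\tau\|H\|_2+\tau\|H\|_\infty$. Let $\mathcal U$ be the set of Hermitian $U$ such that $\operatorname{tr}HU\le n(H)$ for all Hermitian $H$. Define
$$\nu=\sup\Big\{\sum_iE(x_i):\ (x_i)\text{ admissible},\ \ \sigma^{-2}\sum_iSx_i(Sx_i)^*\in\mathcal U\Big\}.$$

*Step 1: $\nu\le2\Lambda r_{\rm det}^2$.* Take a family in this supremum, and let $U\succeq0$ be its associated matrix, with eigenvalues $z_i$. Put $s=\sum_i\min\{z_i,z_i^2/2\}$. The matrix $H=\min\{U/2,I\}$ satisfies $\operatorname{tr}HU=s$, $\|H\|_2^2\le s/2$ and $\|H\|_\infty\le1$. Thus $s\le\sqrt{\tau s/2}+\tau$, which gives $s\le2\tau$.

Let $\theta=1/(2\Lambda)$ and draw $x=\sqrt\theta\sum_ig_ix_i$. By (1), the law of $y$ has KL divergence $d(I+\theta U)\le2\theta\tau\le\tau/100$ from the law of pure noise. A test with false-alarm probability at most $\delta$ therefore rejects with probability at most $0.12$.

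Suppose the test detects at level $r$ and $\theta\sum_iE(x_i)>r^2$. By Lemma 2.2(a,b), it rejects with probability at least $(1/e-2e^{-50})(1-\delta)>0.34$. This contradiction proves Step 1.

*Step 2: some $L$ satisfies $\Gamma(L)^2\le\nu$.* Apply Lemma 2.1(c) to the convex set of pairs
$$\Big(\sum_iSx_i(Sx_i)^*-\sigma^2U,\ \ \sum_iE(x_i)\Big),\qquad(x_i)\text{ admissible},\quad U\in\mathcal U.$$
After optimizing over $U$, we obtain a Hermitian $H$ such that every admissible family satisfies
$$\sum_i\big[E(x_i)-(Sx_i)^*H_+Sx_i\big]\le\nu-\sigma^2n(H)=:b^2.$$
The zero family shows that the right side is nonnegative. By Lemma 2.1(a),
$$\|Px\|^2\le\|H_+^{1/2}Sx\|^2+b^2G(x)$$
for a convex combination $G$ of the $G_j$. Lemma 2.1(b) gives a contraction $V_1$ such that $L=V_1H_+^{1/2}$ satisfies $\|Px-LSx\|^2\le b^2G(x)$. Since $L^*L\preceq H_+$, we have $\Gamma(L)^2\le b^2+\sigma^2n(H)=\nu$.

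The two steps, (9) and Proposition 3.1 prove Theorem 4.2. They also give $\Gamma(L)\le2\sqrt{\Lambda R_{\rm all}}$, so the last assertion of Proposition 3.1 proves (5).

#### 4.3.3. From signed to nonnegative weights

**Lemma 4.7 (Removal of negative weights).** Suppose $\min\{m,\operatorname{rank}P\}\le K$. For every Hermitian $H$ there is $H'\succeq0$ with $\Phi(H')\le48\rho_K\Phi(H)$.

The construction splits a normalized version of $H$ at a level $\lambda$. The upper part is kept, at a noise cost of order $\sqrt{K/\tau}/\lambda$. The lower part is replaced by a square, at a cost of order $\sqrt\lambda$. Balancing these costs gives the sixth root.

*Proof.* We may assume $H\ne0$. Rescaling the data, and then $H$ and $E$, we may also assume $\sigma^2\tau=1$ and
$$\Phi(H)=B(H)+2V(H)+\sqrt{2/\tau}\,\|H\|_2+\|H\|_\infty=1 .$$

*Step 1: reduction to matrices.* Apply Lemma 2.1(a) to the two signs of the bias and to $\|HSx\|^2$. Let $G$ be the sum of the three resulting convex combinations and $J^{-1}\sum_jG_j$. Then $\sum_iG(x_i)\le4$ on admissible families, and $S$ and $P$ are bounded with respect to $\sqrt G$. For $y=Sx+u$, the Cauchy–Schwarz inequality gives
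$$|y^*Hy-E(x)|\le G(x)+\|u\|^2,\qquad\|Hy\|^2\le G(x)+\|u\|^2 .\tag{10}$$

These inequalities extend to the Hilbert completion of $X/\ker G$. Let $S^\dagger$ be the adjoint of $S$ on that space, and put
$$N=(I+SS^\dagger)^{-1},\qquad D=N^{1/2}.$$
Then $0\prec N\preceq I$ and $\|DSx\|^2\le G(x)$.

Given $y$, choose $x=S^\dagger Ny$ and $u=Ny$. This choice satisfies $Sx+u=y$ and $G(x)+\|u\|^2=y^*Ny$. Hence (10) gives
$$-N\preceq H-F\preceq N,\qquad H^2\preceq N,$$
where $F=(PS^\dagger N)^*(PS^\dagger N)\succeq0$ has rank at most $K$. Consequently, the matrix $M=D^{-1}HD^{-1}$ satisfies
$$M\succeq-I,\qquad\|DM\|_\infty\le1,$$
and at most $K$ of its eigenvalues exceed $1$.

*Step 2: the upper part.* Put $\lambda=\rho_K^2\ge1$. Write $M=M_1+M_2$, where $M_2$ is the spectral part of $M$ above $\lambda$, and set $H_i=DM_iD$. Since $0\preceq M_2\preceq M^2/\lambda$, we have $\|H_2\|_\infty\le1/\lambda$. Since also $\operatorname{rank}H_2\le K$,
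$$\|H_2\|_2\le\sqrt K/\lambda,\qquad\|H_1\|_2\le\|H\|_2+\sqrt K/\lambda .\tag{11}$$

*Step 3: the lower part.* We have
$$0\preceq M_1+I\preceq D^{-1}(H_1)_+D^{-1}+I.$$
By Lemma 2.1(b), there are contractions $V_1,V_2$ with
$$(M_1+I)^{1/2}=W+V_2,\qquad W=V_1(H_1)_+^{1/2}D^{-1}.$$
Expanding $W^*W$ and using $M_1\preceq\lambda I$ gives
$$\|W^*W-M_1\|_\infty\le\kappa:=2+2\sqrt{\lambda+1}.$$

*Step 4: the new estimator.* Set $H'=DW^*WD+H_2\succeq0$. Because $DW^*WD\preceq(H_1)_+$, (11) implies
$$\|H'\|_2\le\|H\|_2+2\sqrt K/\lambda .$$
The difference $Z=H'-H=D(W^*W-M_1)D$ satisfies
$$|(Sx)^*ZSx|\le\kappa G(x),\qquad\|ZSx\|^2\le\kappa^2G(x),\qquad\|Z\|_\infty\le\kappa .$$
Thus the terms $B$, $2V$ and $\|\cdot\|_\infty$ increase by at most $4\kappa$, $4\kappa$ and $\kappa$. Therefore
$$\Phi(H')\le1+9\kappa+\frac{2\sqrt{2K/\tau}}{\lambda}\le(19+20\sqrt2)\rho_K\le48\rho_K .$$
Q.E.D.

Lemma 4.7 and (8) give $R_{\rm mt}\le336\Lambda\rho_KR_{\rm all}$ whenever $\min\{m,\operatorname{rank}P\}\le K$. In general, apply this bound to $\Pi P$, where $\Pi$ has rank at most $K$. Replacing $P$ by $\Pi P$ changes the energy, and hence every risk, by at most $\sup_{\mathcal X}\|(I-\Pi)Px\|^2$. Taking the infimum over $\Pi$ proves (4).

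## 5. A Pulse-Train Example and Discussion

We now prove Theorem 4.1(ii).

### 5.1. The Signal Class

Choose an even integer $k\ge\beta^{-2}$ and put $m=Kk$. Let $X$ consist of the signals
$$x(t)=\sum_{j=1}^mx[j]\,\frac{\sin\pi(t-j)}{\pi(t-j)},$$
sampled at $t_j=j$. We identify $X$ with $\mathbb C^m$, so $S=I$. The band is $[-\Omega,\Omega]$ with $\Omega=\pi/k$, and its Shannon number is $m\Omega/\pi=K$.

The pulse positions are $\mathcal P=\{k,2k,\dots,Kk\}$. The constraints and noise level are
$$\sum_{j\in\mathcal P}|x[j]|^2\le k,\qquad\sum_{j\notin\mathcal P}|x[j]|^2\le\beta^2,\qquad\sigma^2=\frac{10\beta}{\sqrt{K\tau}} .$$

We have $E(x)=x^*Qx$, where $0\preceq Q\preceq I$ and
$$Q[j,l]=\frac{\sin(\pi(j-l)/k)}{\pi(j-l)},\qquad Q[j,j]=\frac1k.$$
Write $Q$ in blocks, with index $1$ for $\mathcal P$ and index $2$ for its complement. The zeros of the sine give $Q_{11}=I/k$. Since $Q^2\preceq Q$,
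$$Q_{11}^2+Q_{21}^*Q_{21}\preceq I/k .\tag{12}$$

For $1\le l\le k/2$, we have $\sin(\pi l/k)/(\pi l)\ge2/(\pi k)$. Each column of $Q_{21}$ therefore has squared norm at least $2/(\pi^2k)\ge1/(5k)$. Together with (12), this yields
$$\|Q_{21}\|_\infty\le k^{-1/2},\qquad\|Q_{21}\|_1\ge\frac{\|Q_{21}\|_2^2}{\|Q_{21}\|_\infty}\ge\frac{K}{5\sqrt k}.\tag{13}$$

It follows from $Q_{11}=I/k$ and $Q\preceq I$ that $1\le E_{\max}\le(1+\beta)^2\le2$. Projecting onto the span of the $K$ band-limited pulses gives $\varepsilon_K\le\beta^2$.

### 5.2. An Estimator with Negative Weights

Obtain $H$ from $Q$ by replacing $Q_{22}$ with zero. The estimator $\hat E_H$ computes the band energy of the whole record, then subtracts the band energy of the samples between the pulses and a constant.

Clearly $B(H)\le\beta^2$. By (12),
$$\|H\|_\infty\le2k^{-1/2},\qquad\|H\|_2^2\le2K/k,\qquad V(H)\le\|H\|_\infty\sqrt{k+\beta^2}\le5/2 .$$
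The condition on $K$ gives $\sigma^2\tau\le\beta^4$, and $k^{-1/2}\le\beta$. Substituting in (2),
$$R_{\rm all}\le\Phi(H)\le\beta^2+5\beta^2+20\beta^2+2\beta^2=28\beta^2 .$$

### 5.3. Comparison with Multitaper and Integrated-Periodogram Methods

Let $f$ belong to either class named in Theorem 4.1(ii). If $f$ has convex sublevel sets, put $\mathcal N=\{0\}$. Otherwise, let $\mathcal N$ be the span of its negatively weighted tapers. In both cases $\dim\mathcal N\le K/40$, and
$$f(y)\le\max\{f(y+\eta),f(y-\eta)\}\qquad\text{whenever }\eta\perp\mathcal N.\tag{14}$$

Write $Q_{21}=U|Q_{21}|$ with $U$ an isometry, which is possible because $m-K\ge K$. The vectors $v$ supported on $\mathcal P$ with $v\perp\mathcal N$ and $Uv\perp\mathcal N$ form a subspace of codimension at most $K/20$ in $\mathbb C^{\mathcal P}$. Let $(v_l)$ be an orthonormal basis of this subspace, and put $h_l=Uv_l$. By (13),
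$$\sum_lh_l^*Q_{21}v_l=\sum_lv_l^*|Q_{21}|v_l\ge\frac{K}{5\sqrt k}-\frac{K}{20\sqrt k}=\frac{3K}{20\sqrt k}.\tag{15}$$

Define two scenarios, both with all $u_l=0$:
$$\begin{aligned}\mathsf s:&\quad x_l=K^{-1/2}\big(\sqrt{k(1-\beta/10)}\,v_l+\beta h_l\big),&&C=I,\\ \mathsf s':&\quad x_l'=\sqrt{k/K}\,v_l,&&C'=I+\sqrt{\tau/K}\sum_lh_lh_l^* .\end{aligned}$$
Both families are admissible, and $d(C')\le\tau/2$ by (1).

The matrix $Y(\mathsf s')-Y(\mathsf s)$ is supported on the mutually orthogonal planes spanned by $v_l,h_l$. On each plane it equals
$$\frac1K\left[\begin{pmatrix}k&0\\0&10\beta\end{pmatrix}-ww^*\right],\qquad w=\begin{pmatrix}\sqrt{k(1-\beta/10)}\\\beta\end{pmatrix}.$$
This is positive semidefinite because $w_1^2/k+w_2^2/(10\beta)=1$. Its range is orthogonal to $\mathcal N$. Yet the scenario with the smaller covariance has the larger energy: by (15) and $Q_{22}\succeq0$,
$$\mathcal E(\mathsf s)-\mathcal E(\mathsf s')\ge-\frac\beta{10}+\frac{3\beta}{10}\sqrt{1-\beta/10}\ge\frac\beta6 .$$

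Apply Lemma 4.5 with any $R$ above the risk of $f$. The Gram matrices of $(Px_l)$ and $(Px_l')$ have size at most $K$ and operator norm at most $(1+\beta)^2/K\le2/K$. Hence $E(x)$ and $E(x_\pm)$ have variance at most $4\theta^2/K$. By Chebyshev's inequality, each differs from its mean by more than $\theta\beta/60$ with probability at most
$$\frac{14400}{K\beta^2}\le\frac{144\beta^4}{\tau}<0.16 .$$

Since $3\cdot0.16<1-1/e$, there is an outcome on which (6) holds and none of these three deviations occurs. Using (14) at that outcome,
$$\theta\mathcal E(\mathsf s)-\frac{\theta\beta}{60}-R\le\theta\mathcal E(\mathsf s')+\frac{\theta\beta}{60}+R .$$
Thus $R\ge\beta/(15\Lambda)>\beta/1600$, because $J=2$. This completes the proof of Theorem 4.1. Q.E.D.

### 5.4. Discussion

The source of the loss is a cross term. The weak component between the pulses has band energy at most $\beta^2$, but its interaction with the pulses can have size $\beta$. A multitaper that keeps this interaction must also square the noisy samples between the pulses. Negative weights keep the interaction and cancel that square.

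The loss does not occur in every problem. Consider an infinite sinc series whose only constraints are one bound on the energy of the observed Nyquist samples and one on the energy of the unobserved ones. Testing the bias on signals supported on the observed samples shows that $B(H_+)\le2B(H)$. The other three terms in (2) do not increase when $H$ is replaced by $H_+$. By (8), $R_{\rm mt}\le14\Lambda R_{\rm all}$ for this class.

The constants have not been optimized, and with the stated values the separation appears only for very large $K$. Estimators with data-dependent weights need not have convex sublevel sets, so the lower bound need not apply to them. Some restriction on the signal class is necessary in Theorem 4.1(i)'s underlying bound (8): under sparsity constraints, even signed quadratic estimators can be suboptimal [18].

## 6. Conclusion

Under Gaussian noise and finitely many quadratic constraints, the two steps of the norm-then-square approach behave differently. Suitably designed tapers estimate the band norm within a factor $O(\sqrt{\log 2J})$ of the minimax risk. For the band energy, multitapers are within a factor $O(\log 2J)$ of the best convex estimator, but convexity has a cost of its own. For fixed $J$ and confidence level, its worst-case order is the sixth root of the number of waveforms needed to represent the in-band signal. An unknown noise level and $L^1$-type regularity remain to be treated.

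## Appendix A. Proofs of Auxiliary Results

### A.1. Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1(a).* As $(x_i)$ ranges over all finite families, the vectors $\big(\sum_i[F(x_i)-bG_j(x_i)]\big)_{j\in[J]}$ form a convex cone. This cone misses the open positive orthant, since otherwise rescaling would give an admissible family that violates the hypothesis. Separation yields a probability vector $(a_j)$ with $F\le b\sum_ja_jG_j$.

*Lemma 2.1(b).* The map $(T_1x,T_2x)\mapsto Tx$ is a well-defined contraction. Extend it by continuity, and by zero on the orthogonal complement of its domain. Its restrictions to the two summands are $V_1$ and $V_2$.

*Lemma 2.1(c).* The function $Z\mapsto\sup\{a:(Z,a)\in\mathcal D\}$ is concave and finite near $0$. Take a supergradient at $0$.

*Lemma 2.2(a).* Diagonalization writes $Z$ as a real linear combination of independent exponential variables. Hence $Z$ is zero or has a log-concave density. Grünbaum's inequality [19, Lemma 5.4] states that a real random variable with a log-concave density is at least its mean with probability at least $1/e$.

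*Lemma 2.2(b).* For $x=\sqrt\theta\sum_ig_ix_i$, the variable $G_j(x)$ is a combination of independent standard exponentials with coefficients $a_l\ge0$ and $\sum_la_l\le\theta$. Thus
$$\mathbb E\,e^{G_j(x)/(2\theta)}=\prod_l\big(1-a_l/(2\theta)\big)^{-1}\le2.$$
Markov's inequality and a union bound give probability at most $2Je^{-\Lambda/2}=2e^{-50}$.

*Lemma 2.2(c).* The function
$$h(\delta)=0.12\log\frac{0.12}{\delta}+0.88\log\frac{0.88}{1-\delta}-\frac1{100}\log\frac2\delta$$
has derivative $-0.11/\delta+0.88/(1-\delta)<0$ on $(0,1/20]$. Also $h(1/20)>0.0376-0.0369>0$. By data processing, a $\mathbb P_1$-probability above $0.12$ would force the divergence to exceed $\tau/100$.

*Lemma 2.2(d).* Let $Z$ be the expression inside the absolute value, and let $z$ be the claimed bound. Suppose $\mathbb P(Z>z)\ge e^{-\tau}$. The conditional law of $\xi$ given $Z>z$ then has divergence at most $\tau$ from $\mathcal{CN}(0,I)$. Let $u$ and $C$ be its mean and covariance. The circular Gaussian maximizes entropy for a given covariance, so $\|u\|^2+d(C)\le\tau$.

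Each eigenvalue $c$ of $C$ satisfies $|c-1|\le\sqrt{2d(c)}+d(c)$. This follows from $d(c)\ge(1-c)^2/2$ for $c\le1$, and from $d(c)\ge(\log c)^2/2$ for $c\ge1$. Therefore
$$|\operatorname{tr}H(C-I)|\le\sqrt{2d(C)}\,\|H\|_2+d(C)\|H\|_\infty .$$
It follows that
$$\mathbb E[Z\mid Z>z]=2\sigma\operatorname{Re}(u^*HSx)+\sigma^2u^*Hu+\sigma^2\operatorname{tr}H(C-I)\le z,$$
which is a contradiction. The same argument applies to $-H$, and $2e^{-\tau}=\delta$. Q.E.D.

### A.2. Proofs of Proposition 3.1 and Corollary 4.4

The bound by $\Phi(H)$ follows directly from Lemma 2.2(d).

Write the two summands of (3) as $\Gamma^2=b^2+s^2$, and put
$$a=\|LSx\|,\qquad p=\sigma\sqrt\tau\|L\|_\infty,\qquad q^2=\sigma^2\sqrt{2\tau}\|L\|_4^2+p^2 .$$
Then $|a-A(x)|\le b$, $p\le\min\{q,s\}$, $q^2\le\sqrt2s^2$ and $p^2+q^2\le2s^2$. With probability at least $1-\delta$,
$$|\hat E_{L^*L}-a^2|\le2pa+q^2 .$$
On this event, $\hat A_L\le a+q$ and $(a-p)^2\le\hat A_L^2+p^2+q^2$. Hence
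$$|\hat A_L-a|\le(1+\sqrt2)s.\tag{16}$$
The risk of $\hat A_L$ is therefore at most $b+(1+\sqrt2)s\le3\Gamma$.

On the same event,
$$|\hat E_{L^*L}-E(x)|\le2(p+b)\sqrt{E_{\max}}+2pb+q^2+b^2\le2\sqrt2\,\Gamma\sqrt{E_{\max}}+(1+\sqrt2)\Gamma^2 .$$
This proves the last assertion when $\Gamma^2\le E_{\max}$. Otherwise, the zero estimator suffices.

For the corollary, let $\psi_n$ be the PSWFs and $\omega_0$ the band center. The estimator of [1] is $\|Ly\|$, where
$$(Ly)_n=\Delta\sum_jy_j\psi_n(t_j)e^{-i\omega_0t_j},\qquad0\le n<K.$$
The $\psi_n$ are orthonormal on $\mathbb R$ and band-limited to $[-\Omega,\Omega]$, so the sampling theorem gives $\|L\|_\infty^2\le\Delta$. Thus $\|L\|_4^2\le\Delta\sqrt K$, and (16) applies. Q.E.D.

### A.3. Proof of Lemma 4.5

In both scenarios, replace $(x_i,u_i,C)$ by $(\sqrt\theta x_i,\sqrt\theta u_i,I+\theta(C-I))$. The difference of the data covariances is multiplied by $\theta$. By convexity of $d$, the new quantities satisfy $\sum_i\|u_i\|^2+d(C)\le\theta\tau$.

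Realize each new scenario by
$$x=\sum_ig_ix_i,\qquad y=Sx+\sigma\Big(\sum_ig_iu_i+C^{1/2}\zeta\Big),$$
where $g$ and $\zeta$ are independent standard circular Gaussian vectors. The law of $(g,y)$ has divergence at most $\theta\tau\le\tau/100$ from its law under the observation model $y=Sx+\sigma\zeta$.

Under the observation model, the event $\{x\in\mathcal X,\ |f(y)-E(x)|>R\}$ has probability at most $\delta$. By Lemma 2.2(b,c), under either scenario,
$$\mathbb P\big(|f(y)-E(x)|>R\big)\le0.12+2e^{-50}.\tag{17}$$

Let $Y\preceq Y'$ be the new data covariances. Draw $y\sim\mathcal{CN}(0,Y)$ and $\eta\sim\mathcal{CN}(0,Y'-Y)$ independently. Then both $y+\eta$ and $y-\eta$ have law $\mathcal{CN}(0,Y')$.

Draw $x$ from its conditional law given data $y$ under the first scenario. Draw $x_\pm$ from their conditional laws given data $y\pm\eta$ under the second. Each is a linear function of its data plus an independent circular Gaussian term, so the joint law is circular Gaussian. By (17), property (6) fails with probability at most $0.36+6e^{-50}<1/e$. Q.E.D.

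### A.4. Proof of Lemma 4.6

Two scenarios can be mixed with weights $\alpha$ and $1-\alpha$. Scale their vectors by $\sqrt\alpha$ and $\sqrt{1-\alpha}$, concatenate the families, and average the matrices $C$ with the same weights. The result is a scenario, and $Y$ and $\mathcal E$ are affine under this operation. Hence the set
$$\mathcal D=\big\{\big(Y(\mathsf s)-Y(\mathsf s'),\ \mathcal E(\mathsf s)-\mathcal E(\mathsf s')\big)\big\}$$
is convex. Its second coordinate is at most $JE_{\max}$. Varying $C$ near $I$ shows that $0$ is interior to its set of first coordinates.

Apply Lemma 2.1(c) either to $\mathcal D$ or to $\mathcal D+\{(Z,0):Z\succeq0\}$. The corresponding supremum $\bar\mu$ equals $\mu$ or $\mu_+$. In the second case, $\mu_++\operatorname{tr}HZ\ge0$ for all $Z\succeq0$, so $H\succeq0$. In both cases, the symmetry of $\mathcal D$ gives
$$\big|\operatorname{tr}H\big(Y(\mathsf s)-Y(\mathsf s')\big)-\big(\mathcal E(\mathsf s)-\mathcal E(\mathsf s')\big)\big|\le\bar\mu$$
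for all pairs of scenarios. We test this inequality on four pairs.

1. Comparing $(x_i,0,I)$ with $(0,0,I)$ gives $B(H)\le\bar\mu$.
2. Comparing $(x_i,u_i,I)$ with $(x_i,-u_i,I)$, and optimizing over $\sum_i\|u_i\|^2\le\tau$, gives $4\sigma\sqrt\tau\,V(H)\le\bar\mu$.
3. Comparing $(0,\sqrt\tau v,I)$ with $(0,0,I)$ for unit vectors $v$ gives $\sigma^2\tau\|H\|_\infty\le\bar\mu$.
4. If $H\ne0$, compare the two signal-free scenarios with $C=I+\sqrt{2\tau}\,H_\pm/\|H\|_2$, which are allowed by (1). This gives $\sigma^2\sqrt{2\tau}\,\|H\|_2\le\bar\mu$.

Substitution in (2) yields $\Phi(H)\le\frac72\bar\mu$. Q.E.D.

## References

[1] C.-J. Shih, J.-J. Ding, Direct band-energy estimation from finite samples via continuous Slepian multitapers, arXiv:2607.23714 (2026).

[2] P. D. Welch, The use of fast Fourier transform for the estimation of power spectra, IEEE Trans. Audio Electroacoust. 15 (1967) 70–73.

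[3] D. J. Thomson, Spectrum estimation and harmonic analysis, Proc. IEEE 70 (1982) 1055–1096.

[4] L. Astfalck, A. Sykulski, E. Cripps, Bias correction of quadratic spectral estimators, arXiv:2410.12386 (2024).

[5] D. L. Donoho, M. Nussbaum, Minimax quadratic estimation of a quadratic functional, J. Complexity 6 (1990) 290–323.

[6] J. Fan, On the estimation of quadratic functionals, Ann. Statist. 19 (1991) 1273–1294.

[7] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[8] Yu. I. Ingster, T. Sapatinas, I. A. Suslina, Minimax signal detection in ill-posed inverse problems, Ann. Statist. 40 (2012) 1524–1549.

[9] D. N. Politis, J. P. Romano, Bias-corrected nonparametric spectral estimation, J. Time Ser. Anal. 16 (1995) 67–103.

[10] A. Juditsky, A. Nemirovski, Estimating linear and quadratic forms via indirect observations, arXiv:1612.01508.

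[11] D. L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994) 238–270.

[12] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

[13] A. Juditsky, A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss, arXiv:1602.01355.

[14] P. J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[15] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413–415.

[16] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[17] H. J. Landau, H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty III, Bell Syst. Tech. J. 41 (1962) 1295–1336.

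[18] T. T. Cai, M. G. Low, Nonquadratic estimators of a quadratic functional, Ann. Statist. 33 (2005) 2930–2956.

[19] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.
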